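\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,longtable}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\Prob}{\mathsf P}
\DeclareMathOperator{\Q}{\mathsf Q}
\DeclareMathOperator{\BRD}{\mathsf{BRD}}
\DeclareMathOperator{\BoA}{\mathsf{BoA}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\games}{\mathcal G}
\newcommand{\tree}{\mathcal T}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\xrightarrow[K\to\infty]{\Prob}}

\begin{document}

\title[Uniformly Random Ordinal Potential Games]{Equilibria and Basins of Attraction\\ in Uniformly Random Ordinal Potential Games}
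\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ordinal potential games with strict preferences, a fixed number $n\ge2$ of players, and $K$ actions per player. Random games of this kind are usually obtained by drawing a potential, which favors the games that have many potentials.

We draw the game itself uniformly and let $K\to\infty$. We prove that the number of pure Nash equilibria is asymptotic in probability to $(n-1)^{n-1}n^{-n}K^{n-1}$. For the round-robin best response dynamic we find the limit laws of the absorption time, of the rank of the selected equilibrium, and of the empirical distribution of the basins of attraction. Equilibria are ranked by their accessibility through improvement paths. With two players there are about $K/4$ equilibria, against $K/2$ for a random potential, and those of rank close to $\eps K$ have basins of average size about $8K/(2-\sqrt{1-4\eps})^3$. The results follow from a local limit theorem for uniform acyclic orientations of the Hamming graph.
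\end{abstract}

\maketitle

\section{Introduction}

One reason to study random games is that they describe what happens in most games. When payoffs are i.i.d.\ and continuous, all strict ordinal games of a given size are equally likely, so a probability is also a frequency. \citet{JSST23,JSST26} use this fact to show that simple adaptive dynamics succeed in most games that have a pure Nash equilibrium (PNE).

In an ordinal potential game the best response dynamic (BRD) always reaches a PNE. The questions are then how many equilibria there are, how fast one is found, and which one. \citet{CMQS24} set out to answer the last question for a game chosen uniformly in this class, and they model such a game by a uniformly random potential. However, a game has many potentials, and their number depends on the game. A random potential therefore selects each game with probability proportional to this number, and its probabilities are no longer frequencies of games. In this paper we answer the three questions for the uniform distribution on the games themselves. All three answers change at first order. In particular, almost all potentials describe a vanishing fraction of the ordinal potential games.

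\subsection{Our contribution}

We fix the number $n\ge2$ of players, assume that preferences are strict and that every player has $K$ actions, and let $K\to\infty$. We find the number of PNE (Theorem~\ref{th:number}). We show that the set of profiles reachable from a typical best response is approximately a sublevel set of a single potential (Theorem~\ref{th:hierarchy}). This gives a ranking of the equilibria that depends only on the preferences. We then obtain the limit laws of the absorption time of the BRD and of the rank it selects (Theorem~\ref{th:BRD}), and the joint empirical distribution of ranks and basin sizes (Theorem~\ref{th:basins}).

For two players the comparison is as follows. The middle column comes from \citet{MQS24} and \citet{CMQS24}, where equilibria are ranked by the sampled potential.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
 & uniform potential & uniform game\\ \hline
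number of PNE, over $K$ & $1/2$ & $1/4$\\
mean of the limit law of the absorption time & $\e-1$ & $3$\\
mean basin size near rank $\eps K$, over $K$ & $\exp\sqrt{1-2\eps}$ & $8/(2-\sqrt{1-4\eps})^{3}$\\
mean selected rank, over $K$ & $\e-5/2$ & $17/4-6\log2$
\end{tabular}
\end{center}

The uniform game has no independent entries to reveal. We encode it by a depth-first search, and prove that the beginning of the code is close in relative entropy to the code of a critical branching forest. This identifies the local limit of the game (Theorem~\ref{th:local}), from which the other results are derived.

The main obstacle is a gap between scales. Counting controls the game up to an entropy error $o(K^n)$, whereas the equilibria and the best responses involve only $O(K^{n-1})$ profiles. We close the gap by cutting the game into $K$ exchangeable blocks. A resampling argument shows that the profiles do not concentrate in a few of these blocks.

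Our results are laws of large numbers. They describe averages over windows of ranks, and not the equilibrium of one prescribed rank.

\subsection{Related literature}

For games with i.i.d.\ continuous payoffs and many actions, the number of PNE is asymptotically Poisson \citep{Pow90}. \citet{RS00} allowed correlation between the players' payoffs, and \citet{ACSZ21} allowed ties and studied the BRD. \citet{JSST23} proved that games without best response cycles, and hence ordinal potential games, are extremely rare when there are many players. Our subject is what a game looks like conditionally on having an ordinal potential, in the regime of many actions.

Ordinal potential games are due to \citet{MS96}. The probabilistic work on them that we know of draws the potential. \citet{DG16} studied the complexity of the BRD in that model. \citet{MQS24} interpolated between it and independent payoffs. \citet{CMQS24}, whose questions we follow, computed the expected basins for two players. \citet{AMP25} considered simultaneous best responses, and \citet{KLZ26} studied the lengths of best response paths. We are not aware of earlier limit theorems for the uniform game.

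In combinatorial terms, our games are the acyclic orientations of a Hamming graph, and their PNE are the sinks. \citet{Sta73} expressed the number of acyclic orientations through the chromatic polynomial, and \citet{KS96} bounded it. \citet{AL26} recently studied the zeros of the polynomial that counts them by sinks. Acyclic orientations are also the heaps of \citet{CF69} and \citet{Vie86} in which every piece occurs exactly once. Our blocks come from the classical factorization of a heap into pyramids. For infinite random heaps with freely repeated pieces \citep{AM15}, related renewal decompositions were used by \citet{Abb15} and \citet{AJ24}.

We borrow several other tools. The upper bound in Section~\ref{suse:count} uses the random-order entropy method of \citet{Rad97} and \citet{LL14}. The lower bound counts trees with a stationary random walk, in the spirit of \citet{AHL02}. Passing from a global entropy estimate to the law of a few exchangeable coordinates is an idea of \citet{Csi84}. The infinite trees in our limit are those of \citet{Ald91}, and the convergence is in the sense of \citet{BS01}.

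\section{The game}

Write $[m]=\{1,\dots,m\}$. The set of players is $[n]$, with $n\ge2$ fixed, and the set of action profiles is $V=[K]^n$. We use the constants
\begin{equation}\label{eq:constants}
N=K^n,\qquad M=K^{n-1},\qquad \theta=1-\frac1n,\qquad \lambda=\frac{\theta^{n-1}}{n}=\frac{(n-1)^{n-1}}{n^n}.
\end{equation}
An \emph{$i$-line} is a set of $K$ profiles that differ only in the action of player $i$. There are $M$ lines of each type. Equilibria and responses depend only on how each player $i$ orders each $i$-line. We therefore identify a game with strict preferences with a family of linear orders, one for each line. The $k$-th best profile of the line $L$ is $L(k)$. A PNE is a profile that is best on all its $n$ lines. The set of PNE is $\NE_K$, and $W_K=|\NE_K|$.

An \emph{improvement path} moves at each step to a better profile on some line through the current profile. A \emph{potential} is an injective function on $V$ that, on each line, gives smaller values to better profiles. A game is \emph{strictly ordinal potential} (SOP) if it has a potential or, equivalently, if it has no improvement cycle. In an SOP game we write $x\preceq y$ if an improvement path, possibly of length zero, leads from $y$ to $x$. This is a partial order. We set
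\[
D(y)=\{x: x\preceq y\},
\]
and we call a set \emph{closed} if it contains $D(y)$ whenever it contains $y$.

These notions make sense on any $U\subset V$. Let $\games(U)$ be the set of families of linear orders on the sets $L\cap U$ that have no improvement cycle. If $U,U'$ are disjoint, $g\in\games(U)$, and $h\in\games(U')$, then the \emph{concatenation} $gh\in\games(U\cup U')$ keeps the orders of $g$ and $h$ and puts $U$ ahead of $U'$ on every line. A game is the concatenation of its restrictions to a closed set and to the complement of that set. We call $g\in\games(U)$ a \emph{pyramid with top $y$} if $D(y)=U$.

\section{Uniform strictly ordinal potential games}

From now on $G$ is uniformly distributed on $\games(V)$. Equivalently, $G$ is a game with i.i.d.\ continuous payoffs, conditioned on having an ordinal potential. Its law is invariant under permutations of the players and of the actions of each player. Asymptotic notation refers to $K\to\infty$, and ``with high probability'' means with probability tending to one.

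\begin{example}
For $n=K=2$ there are $14$ SOP games and $24$ potentials with values in $[4]$. Two of the games have two PNE, and each of them has four such potentials. The probability of two PNE is thus $1/7$ for a uniform game and $1/3$ for a uniform potential.
\end{example}

A uniform potential has on average $N/(n(K-1)+1)\sim M/n$ equilibria. The uniform game has fewer, by a factor $\theta^{n-1}\in(1/\e,1/2]$.

\begin{theorem}\label{th:number}
For every fixed $n\ge2$,
\[
\frac{W_K}{K^{n-1}}\toP\lambda=\frac{(n-1)^{n-1}}{n^n}.
\]
\end{theorem}

The game does not come with a distinguished potential, and every ordering of its PNE is compatible with some potential. To compare equilibria we use their \emph{accessibility}
\begin{equation}\label{eq:rho}
\rho(x)=\frac1M\,\bigl|\{\text{$1$-lines } L: x\preceq L(1)\}\bigr|.
\end{equation}
This is the fraction of starting profiles from which $x$ can be reached by an improvement path after player $1$ has best responded. We order the PNE by decreasing accessibility, breaking ties arbitrarily, and let $\Lambda(\eta)\in[W_K]$ be the \emph{rank} of $\eta$. The next theorem shows that accessibility is governed by one potential.

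\begin{theorem}\label{th:hierarchy}
Fix $n\ge2$, and let $\Psi\colon V\to[N]$ be the potential of $G$ constructed in Section~\ref{suse:search}. Then
\begin{align}
\frac1{M^2}\E\sum_{\text{$1$-lines }L}\ \min_{k\ge0}\bigl|D(L(1))\mathbin{\triangle}\{x:\Psi(x)\le k\}\bigr|&\longrightarrow0,\label{eq:nested}\\
\frac1M\E\sum_{x\in V}\bigl|\rho(x)-\theta\,\e^{-\theta\Psi(x)/M}\bigr|&\longrightarrow0.\label{eq:rho-Psi}
\end{align}
\end{theorem}

The sets $D(L(1))$ have mean size $(1+o(1))M$ by Lemma~\ref{le:spread}, so the error in \eqref{eq:nested} is of smaller order than the sets themselves. The results of the next section also hold if equilibria are ranked by $\Psi$.

\section{Best response dynamic}

Start from a profile $\BRD(0)$. At step $j\ge1$ the player $i\equiv j\pmod n$ moves, and $\BRD(j)$ is the best profile on the $i$-line through $\BRD(j-1)$. The \emph{absorption time} is
\[
\tau=\min\{j\ge1:\BRD(j)\in\NE_K\}.
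\]
The \emph{basin of attraction} $\BoA(\eta)$ is the set of starting profiles for which $\BRD(\tau)=\eta$. It is a union of $1$-lines, and we let $\beta(\eta)=|\BoA(\eta)|/K$ be their number.

Let $I_2,I_3,\dots$ be independent Bernoulli variables with $\Prob(I_j=1)=\theta(j-1)/j$. Define
\begin{equation}\label{eq:sigma}
\sigma=\min\{j\ge n: I_{j-n+2}=\dots=I_j=1\},\qquad
\Phi(\eps)=1-\E\Bigl[\Bigl(1-\frac\eps\lambda\Bigr)^{\sigma/n}\Bigr],
\end{equation}
for $\eps\in[0,\lambda]$, and put $\varphi=\Phi'$. The variable $\sigma$ has an exponential tail.

\begin{theorem}\label{th:BRD}
Fix $n\ge2$, and let $\BRD(0)$ be uniform on $V$ and independent of $G$. For all $\ell\ge1$ and $\eps\in[0,\lambda]$,
\begin{align}
\Prob(\tau=\ell\mid G)&\toP\Prob(\sigma=\ell+n-1),\label{eq:time}\\
\Prob\bigl(\Lambda(\BRD(\tau))\le\eps M\bigm| G\bigr)=\frac1M\sum_{\Lambda(\eta)\le\eps M}\beta(\eta)&\toP\Phi(\eps).\label{eq:selection}
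\end{align}
\end{theorem}

\begin{theorem}\label{th:basins}
Fix $n\ge2$. There are probability laws $\mu_\eps$ on the positive integers, for $0<\eps<\lambda$, such that
\[
\frac1M\sum_{\eta\in\NE_K}\delta_{(\Lambda(\eta)/M,\ \beta(\eta))}\longrightarrow \mathbf 1_{(0,\lambda)}(\eps)\,d\eps\ \mu_\eps(d\beta)
\]
weakly, in probability. For almost every $\eps$ the mean of $\mu_\eps$ is $\varphi(\eps)$.
\end{theorem}

The laws $\mu_\eps$ are the basin laws of the limit game of Section~\ref{suse:limit}. For two players we can be more explicit.

\begin{corollary}\label{co:two}
Let $n=2$ and $z=\sqrt{1-4\eps}$. The limit in \eqref{eq:time} is $\ell/2^{\ell+1}$, and
\[
\Phi(\eps)=1-\frac{z^2}{(2-z)^2},\qquad \varphi(\eps)=\frac8{(2-z)^3},\qquad
\lim_{K\to\infty}\frac{\E\Lambda(\BRD(\tau))}{K}=\frac{17}4-6\log2 .
\]
For $x\in[0,1]$, the generating function of $\mu_\eps$ at $x$ is $A_1(z)A_2(z)(R_1(z)+R_2(z))/2$. Here $A_i,R_i\colon(0,1]\to[0,1]$ are the unique measurable solution of
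\begin{equation}\label{eq:gf}
A_i(z)=x_i\exp\int_0^z\frac{R_i(y)-1}{y}\,dy,\qquad
R_i(z)=\frac{2-z+zA_{3-i}(z)R_{3-i}(z)}{2+z-zA_{3-i}(z)},
\end{equation}
with $x_1=x$ and $x_2=1$.
\end{corollary}

Along the ranking, the mean basin size thus decreases from $8K$ to $K$. For a uniform potential it decreases from $\e K$ to $K$.

\section{The depth-first construction}

\subsection{The search}\label{suse:search}

In an \emph{$n$-ary tree} every node has $n$ slots, each of which is empty or holds a child. The child in slot $i$ is an \emph{$i$-child}, and it is joined to its parent by an \emph{$i$-edge}.

Let $g\in\games(U)$. For $x\in U$, let $\pi_i(x)$ be the profile of $U$ immediately ahead of $x$ on its $i$-line, if there is one. We run the usual depth-first search \citep{Tar72} along these pointers.

\medskip
\noindent\textbf{Algorithm 1.} The procedure $\textsc{Search}(x)$ does the following.
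\begin{enumerate}
\item Mark $x$.
\item For $i=1,\dots,n$: if $\pi_i(x)$ exists and is unmarked, make it the $i$-child of $x$ and run $\textsc{Search}(\pi_i(x))$.
\item Declare $x$ finished.
\end{enumerate}
The outer loop goes through the $1$-lines in a fixed order, beginning with a line $L_0$. For each line $L$ it runs $\textsc{Search}$ on the worst profile of $L\cap U$, if this profile exists and is unmarked.
\medskip

The output is an ordered forest of at most $M$ $n$-ary trees that spans $U$. Set $\Psi(x)=k$ if $x$ is the $k$-th profile to be finished, and call $t(x)=\Psi(x)/M$ the \emph{time} of $x$.

The marked but unfinished profiles are the current node and its ancestors. By acyclicity $\pi_i(x)$ is not an ancestor of $x$, so it is finished before $x$. Hence the set of finished profiles is always closed, and $\Psi$ is a potential. In particular, the forest, with the profile written at each node, determines $g$.

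\subsection{Blocks and the code}

The \emph{blocks} of $G$ with respect to a line $L$ are
\[
B_k=D(L(k))\setminus D(L(k-1))\quad(k\in[K]),\qquad B_\infty=V\setminus D(L(K)),
\]
where $D(L(0))=\varnothing$. Let $P_k$ be the restriction of $G$ to $B_k$, which includes the set $B_k$ itself.

\begin{lemma}\label{le:exch}
The sequence $(P_1,\dots,P_K)$ is exchangeable.
\end{lemma}

\begin{proof}
An improvement path from $L(k)$ to a profile of $B_k$ cannot enter the closed set $D(L(k-1))$. So $P_k$ is a pyramid that meets $L$ only in its top, and $G=P_1\cdots P_KP_\infty$.

Conversely, take $K$ disjoint pyramids of this kind and any acyclic family on the remaining profiles. In their concatenation the $k$-th top is $L(k)$. The union of the first $k$ pyramids is closed and reachable from $L(k)$, so it equals $D(L(k))$. Permuting the $K$ pyramids is therefore a bijection of $\games(V)$.
\end{proof}

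Unless we say otherwise, blocks refer to $L_0$. Put $D_k=D(L_0(k))$ and $S_k=|D_k|$. The search of $G$ first descends $L_0$ from $L_0(K)$ to $L_0(1)$. When it finishes $L_0(k)$, the finished set is exactly $D_k$. Cutting the $K-1$ edges along $L_0$ therefore leaves trees $F_1,\dots,F_K$ that span $B_1,\dots,B_K$.

List the nodes of $F_1,\dots,F_K$, one tree after the other and each in preorder. For each node write a \emph{letter} $(J,a)$. The set $J\subset[n]$ consists of its occupied slots. The \emph{label} $a\in[K]$ is its $i$-th coordinate if it is an $i$-child, and its first coordinate if it is a root. The resulting word is the \emph{code} of $G$. The code of $F_1,\dots,F_m$ determines $P_1,\dots,P_m$.

Let $\Q$ be the law of an i.i.d.\ sequence of letters in which $a$ is uniform and, independently, $J$ contains each $i$ independently with probability $1/n$. Such a sequence codes independent labeled critical Galton--Watson trees. A given unlabeled tree with $s$ nodes has probability
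\begin{equation}\label{eq:GW}
n^{-(s-1)}\theta^{(n-1)s+1}=(n-1)\lambda^s\ge\lambda^s .
\end{equation}

\subsection{The limit game}\label{suse:limit}

Let $\tree$ be the following infinite $n$-ary tree. A distinguished node $o$ has an infinite line of ancestors, joined by edges of i.i.d.\ uniform types. Every other slot, including those of the nodes so created, is occupied independently with probability $1/n$. Each node has finitely many descendants almost surely.

An \emph{$i$-run} is a maximal set of nodes connected by $i$-edges, possibly a single node. Let $\tree_i$ be $\tree$ conditioned on $o$ being the top node of its $i$-run. This event has probability $\theta$.

The \emph{limit game} $\Gamma$ is built by populating a $1$-line, called the root. To \emph{populate} an $i$-line, proceed as follows.
\begin{enumerate}
\item Draw a Poisson process of rate $\theta$ on $(0,\infty)$.
\item For each of its points $t$, draw a copy of $\tree_i$, give time $t$ to all its nodes, and put the $i$-run of $o$ on the line.
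\item Put each other run of each copy on a new line of the same type as the run, and populate that line in turn.
\end{enumerate}
All draws are independent. The nodes are the profiles of $\Gamma$, and each lies on one line of each type. On a line, profiles with smaller time are better. Within a run, descendants are better than ancestors. The incidence graph between profiles and lines is a tree.

For $T>0$, let $\Gamma_T$ be the incidence graph between the lines of $\Gamma$ and its profiles of time at most $T$. Define $G_T$ from $G$ in the same way. Fix a radius $r$ and a finite partition of $[0,T]$ into intervals. The \emph{pattern} of a line is the isomorphism class of the ball of radius $r$ around it. The isomorphisms must preserve the types of the lines, the order on each line, and the interval that contains the time of each profile.

\begin{theorem}\label{th:local}
Fix $n\ge2$, $T$, $r$, and the partition. For every finite pattern $\alpha$, the fraction of $1$-lines with pattern $\alpha$ in $G_T$ converges in probability to the probability that the root has pattern $\alpha$ in $\Gamma_T$.
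\end{theorem}

Balls in $\Gamma_T$ are almost surely finite, so the same convergence holds for every set of patterns.

\section{Asymptotic analysis of the depth-first construction}

\subsection{Two counting estimates}\label{suse:count}

We write $H$ for entropy.

\begin{lemma}\label{le:lower}
We have $\log|\games(V)|\ge N\log\frac{K}{\e\lambda}-o(N)$.
\end{lemma}

\begin{proof}
Let $b=\lfloor K^{1/4}\rfloor$, and let $U\subset V$ have size $pN$ with $p\ge K^{-1/4}$. We first count the pyramids of size $b$ inside $U$.

Fix an $n$-ary tree with $b$ nodes and map it into $U$ at random, in preorder. The root goes to a uniform element of $U$. Each $i$-child goes to a uniform element of $L\cap U$, where $L$ is the $i$-line through the image of its parent. The image of every node is then uniform on $U$. For the $i$-line $L$ through a uniform element of $U$ we have
\[
\E\frac1{|L\cap U|}\le\frac M{|U|}=\frac1{pK},\qquad\text{and hence}\qquad \E\log|L\cap U|\ge\log(pK).
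\]
So the random map has entropy at least $b\log(pK)$.

Call the map \emph{generic} if, for every $i$, the $i$-th coordinate of each $i$-child differs from that of all earlier nodes. This fails with probability at most $b^2/(pK)\le K^{-1/4}$. If $Z$ is the number of generic maps, the entropy is therefore at most $\log2+\log Z+K^{-1/4}b\log N$. Hence $Z\ge(pK)^b\e^{-o(b)}$, uniformly in $U$.

Under a generic map, two nodes have the same $i$-th coordinate exactly when the path between them has no $i$-edge. So the map is injective, and each line that meets its image does so in one run. Ordering each run with descendants first gives a pyramid in which $\pi_i(x)$ is the $i$-child of $x$. This pyramid determines the tree and the map. The number of $n$-ary trees with $b$ nodes is the Fuss--Catalan number $\binom{nb}{b}/((n-1)b+1)=\lambda^{-b}\e^{-o(b)}$. Thus $U$ contains at least $(pK/\lambda)^b\e^{-o(b)}$ pyramids of size $b$.

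Now remove such pyramids from $V$, one at a time, until the remaining density is below $K^{-1/4}$. Concatenate them, and append a fixed acyclic family on what is left. The resulting game and the list of tops determine the pyramids, and there are at most $N^{N/b}=\e^{o(N)}$ lists of tops. Consequently,
\[
\log|\games(V)|\ge N\int_{K^{-1/4}}^1\log\frac{pK}\lambda\,dp-o(N)=N\log\frac K{\e\lambda}-o(N).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:upper}
Uniformly in $U\subset V$ and $p\in[1/2,1]$,
\[
\log|\games(U)|\le|U|\log\frac{pK}{\e\lambda}+2\sum_{\text{lines }L}\bigl(|L\cap U|-pK\bigr)^++o(N).
\]
\end{lemma}

\begin{proof}
Distinct ordered forests with $|U|$ nodes have distinct words of slot sets. By \eqref{eq:GW} there are at most $\lambda^{-|U|}$ of them. Fix one with at most $M$ trees. It suffices to bound the number of bijections $\xi$ from its nodes to $U$ that send each $i$-child to the $i$-line of its parent. Assume that there is one, and let $\xi$ be uniform among them.

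Let $b=\lceil\sqrt K\rceil$. Repeatedly remove a minimal set of at least $b$ nodes that consists of a node and all its remaining descendants. Together with what is left of each tree, this splits the forest into at most $N/b+M$ connected clusters, each with at most $nb$ nodes.

Give the clusters independent uniform weights in $[0,1]$. Reveal $\xi$ in decreasing order of weight, and from the top down within each cluster, and apply the chain rule for entropy. The top nodes of the clusters contribute at most $(N/b+M)\log N=o(N)$.

When another node $u$ is revealed, a line $L$ that contains $\xi(u)$ is already known. The contribution of $u$ is at most the expected logarithm of the number of elements of $L\cap U$ not used by earlier clusters. Given $\xi$ and the weight $w$ of the cluster of $u$, this number has mean at most $nb+w|L\cap U|$. Put $e_L=(|L\cap U|-pK)^+$. By Jensen's inequality, the contribution of $u$, averaged over the weights, is at most the expectation of
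\[
\int_0^1\log\bigl(nb+w(pK+e_L)\bigr)\,dw\le\log\frac{pK}\e+\frac{2e_L}K+o(1).
\]
For each $\xi$, a given line plays this role for at most $K$ nodes. Summing over the nodes, and then over the forests, proves the lemma.
\end{proof}

\subsection{Interlacing of the lines}

For $v\in V$, let $G^v$ be the restriction of $G$ to $V\setminus\{v\}$. Let $X_v$ be the number of games in $\games(V)$ with this restriction. Given $G^v$, the game $G$ is uniform among these $X_v$ extensions. There are $K^n$ ways to position $v$ on its lines, but typically only $O(K)$ of them create no cycle.

\begin{lemma}\label{le:resample}
For all $v\in V$ and all integers $d\ge1$, we have $\Prob\bigl(X_v>2nK(2d)^n\bigr)\le2n/d$.
\end{lemma}

\begin{proof}
Number the positions on each line from $1$ to $K$, from best to worst, and regard the positions $0$ and $K+1$ as marked from the start. Call $v$ \emph{tame} in a game if, just before the search marks it, it is within distance $d$ of a marked position on each of its lines. The profiles that violate this condition on a given line are more than $d$ apart from each other and from position $0$. So every game has at most $nN/d$ profiles that are not tame.

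We claim that $h\in\games(V\setminus\{v\})$ has at most $nK(2d)^n$ extensions $g$ in which $v$ is tame. The searches of $g$ and $h$ coincide until $v$ is marked in $g$. This happens either when the outer loop reaches the $1$-line of $v$, or when a profile $w$ on the $i$-line of $v$ examines its slot $i$. There are $1+n(K-1)\le nK$ possibilities, and each identifies one moment of the search of $h$.

At that moment consider a line through $v$. Its finished profiles are better than $v$, since the finished set is closed. Its other marked profiles are ancestors of $v$, so they are worse than $v$. The nearest marked profile, or end of the line, on each side of $v$ is thus known. This leaves at most $2d$ tame positions on the line, and the claim follows.

Hence $\Prob(v\text{ is not tame}\mid G^v)\ge1/2$ whenever $X_v>2nK(2d)^n$. Take expectations and average over $v$. The law of $X_v$ does not depend on $v$, so the lemma follows.
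\end{proof}

\begin{lemma}\label{le:interlace}
For all $k\ge1$ and $\delta>0$ there is $m$ such that, for all large $K$ and all lines $L,L'$,
\[
\Prob\bigl(L'(k)\preceq L(m)\bigr)\ge1-\delta .
\]
\end{lemma}

\begin{proof}
Suppose first that $L\cap L'=\{v\}$. Let $y_j$ and $y'_j$ be the $j$-th best profiles of $L\setminus\{v\}$ and $L'\setminus\{v\}$. Let $\mathcal E$ be the event that $y'_k\not\preceq y_m$ in $G^v$.

On $\mathcal E$, for each $j\le m$, the set reachable from $y_j$ in $G^v$ contains exactly $j$ profiles of $L$ and fewer than $k$ profiles of $L'$. Concatenate this closed set, then $v$, then the remaining profiles. This gives $m$ distinct extensions of $G^v$ in which $v$ is among the $k$ best profiles of $L'$. By symmetry, $v$ has this property in $G$ with probability exactly $k/K$. Therefore $\E[\mathbf 1_{\mathcal E}\,m/X_v]\le k/K$, and, for every $C>0$,
\[
\Prob(\mathcal E)\le\Prob(X_v>CK)+\frac{Ck}m .
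\]
By Lemma~\ref{le:resample}, this is at most $\delta$ if we choose first $C$ and then $m$ large. Outside $\mathcal E$ we have $L'(k)\preceq y'_k\preceq y_m\preceq L(m+1)$ in $G$.

Any two distinct lines are joined by a sequence of at most $n+2$ lines in which consecutive lines meet in one profile. Applying the first case along this sequence concludes the proof.
\end{proof}

\begin{lemma}\label{le:spread}
The blocks have the following properties.
\begin{enumerate}
\item[(a)] For all $T,\delta>0$ there is $m$ such that $\Prob(S_m\ge TM)\ge1-\delta$ for all large $K$.
\item[(b)] For $\gamma\in(0,1)$ and $k=\lfloor\gamma K\rfloor$, we have $\E\bigl||D_k\cap L|-\gamma K\bigr|=o(K)$, uniformly over the lines $L$.
\item[(c)] We have $\E S_1/M\to1$ and $\lim_{m\to\infty}\limsup_{K\to\infty}\E(S_1/M-m)^+=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:interlace} and Markov's inequality, for large $m$ the set $D_m$ contains the $\lceil2T\rceil$ best profiles of at least half of the $1$-lines with probability at least $1-\delta$. This proves (a).

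Fix $\delta>0$. Two applications of Lemma~\ref{le:interlace} give $m$ with the following property. For every line $L$, with probability at least $1-\delta$, some $w\in L_0$ satisfies $L(1)\preceq w\preceq L(m)$. This event is a property of the concatenation of the first $m$ blocks \emph{with respect to $L$}. By Lemma~\ref{le:exch}, any $m$ consecutive such blocks have it with the same probability. So, for each $j\le K-m$, with probability at least $1-\delta$, some $w\in L_0$ satisfies
\[
L(j)\preceq w\preceq L(j+m-1).
\]
In that case $D(w)$ contains $L(j)$ but not $L(j+m)$, so these two profiles lie in different blocks with respect to $L_0$. Each of those blocks meets $L$ in an interval of positions. Counting the pairs $(L(j),L(j+m))$ that lie in a common block gives
\begin{equation}\label{eq:spread}
\E\sum_{k\in[K]\cup\{\infty\}}\bigl(|B_k\cap L|-m\bigr)^+\le\delta K .
\end{equation}

For $0\le x\le K$ we have $x^2\le mx+K(x-m)^+$. Since $\delta$ is arbitrary, \eqref{eq:spread} yields, uniformly in $L$,
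\[
\E|B_\infty\cap L|=o(K),\qquad \E\sum_{j\in[K]}|B_j\cap L|^2=o(K^2).
\]
Given the unordered family $\{P_1,\dots,P_K\}$, the variable $|D_k\cap L|$ is the sum of a sample without replacement. Its mean is $(k/K)(K-|B_\infty\cap L|)$, and its variance is at most $\sum_j|B_j\cap L|^2$. This proves (b).

Finally, $K\E S_1=N-\E|B_\infty|=N-o(N)$. By \eqref{eq:spread} and exchangeability, $\E(|B_1\cap L|-m)^+\le\delta$. Summing over the $1$-lines gives $\E(S_1-mM)^+\le\delta M$, which proves (c).
\end{proof}

\subsection{An entropy approximation}

\begin{proposition}\label{pr:transfer}
Fix $T,c>0$. Let $\mathcal E_K$ be a set of words of a common length at most $TM$, with $\Q(\mathcal E_K)\le\e^{-cM}$ for large $K$. Then, with high probability, the code of $G$ has length at least $TM$ and does not begin with a word of $\mathcal E_K$.
\end{proposition}

\begin{proof}
Write $H_k=H(P_1,\dots,P_k)$. Fix $\gamma\in(0,1/2)$ and let $k=\lfloor\gamma K\rfloor$. Given $P_1,\dots,P_k$, the game is determined by its restriction to $V\setminus D_k$. Lemma~\ref{le:upper} with $p=1-\gamma$ and Lemma~\ref{le:spread}(b) give
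\[
\log|\games(V)|\le H_k+\E\log|\games(V\setminus D_k)|\le H_k+(N-\E S_k)\log\frac{(1-\gamma)K}{\e\lambda}+o(N).
\]
We compare this with Lemma~\ref{le:lower}. Since $\E S_k=\gamma N+o(N)$, we obtain
\begin{equation}\label{eq:deficit}
\E S_k\log\frac K\lambda-H_k\le N\bigl(\gamma+(1-\gamma)\log(1-\gamma)\bigr)+o(N)\le\gamma^2N+o(N).
\end{equation}

Now fix $m$. By exchangeability, $\E S_m/m=\E S_k/k$. Exchangeability also makes the increments $H_j-H_{j-1}$ nonincreasing, so $H_m/m\ge H_k/k$. Multiplying \eqref{eq:deficit} by $m/k$ gives
\[
\E S_m\log\frac K\lambda-H_m\le(\gamma+o(1))\,mM .
\]
Let $\Delta$ be the relative entropy of the law of the code of $F_1,\dots,F_m$ with respect to the law of the code of the first $m$ trees under $\Q$. The former code has entropy at least $H_m$. By \eqref{eq:GW}, its $\Q$-probability is at least $(\lambda/K)^{S_m}$. So $\Delta$ is at most the left side of the last display. Since $\gamma$ is arbitrary, $\Delta=o(M)$.

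Every event $\mathcal E$ about these codes satisfies $\Prob(\mathcal E)\log(1/\Q(\mathcal E))\le\Delta+\log2$, by the data processing inequality. Hence
\[
\Prob(S_m\ge TM\text{ and the code begins with a word of }\mathcal E_K)\le\frac{\Delta+\log2}{cM}\longrightarrow0 .
\]
Lemma~\ref{le:spread}(a) concludes the proof.
\end{proof}

\subsection{Convergence to the limit game}

\begin{proof}[Proof of Theorem~\ref{th:local}]
For an incidence graph $\mathcal I$, let $Y(\mathcal I)$ be the number of $1$-lines with pattern $\alpha$.

\smallskip\noindent\emph{Step 1: $Y$ is Lipschitz.}
Adding or deleting one profile changes $Y$ by at most a constant $C_\alpha$. Indeed, suppose that a line has pattern $\alpha$ in exactly one of the two graphs. In that graph it is joined to one of the $n$ lines of the profile by a path of length less than $r$. All vertices of this path have degree at most the number of vertices of $\alpha$. The number of such paths is bounded.

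\smallskip\noindent\emph{Step 2: truncation.}
Fix $b$, and take the first $\lfloor TM/b\rfloor$ consecutive \emph{segments} of $b$ letters of the code. Call a node $u$ \emph{good} if it has an ancestor $w$ such that
\begin{itemize}
\item the whole subtree of $w$ is coded inside the segment of $u$, and
\item the path from $w$ to $u$ has edges of all $n$ types.
\end{itemize}
This property depends only on the segment. The \emph{$i$-source} of a good node is the lower end of the last $i$-edge on that path. The $i$-th coordinate of the node is the label of its $i$-source, so it also depends only on the segment.

Let $G^{(b)}$ be the incidence graph between the lines and the good nodes. Give the nodes of the $j$-th segment time $jb/M$. Order the nodes on a line by segment, and within a segment by postorder. For the code of $G$ this is the order of $\Psi$. The same recipe defines $G^{(b)}$ under $\Q$, where distinct nodes remain distinct vertices even if they have the same coordinates.

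Under $\Q$, the probability that the letters around a given position spell a given finite tree, with a given node at that position, is \eqref{eq:GW}. This is also the probability that the corresponding ancestor of $o$ in $\tree$ has that subtree, with $o$ at that node. So, in a two-sided i.i.d.\ sequence, the tree seen from a given letter is $\tree$.

Any finite neighborhood of $o$ in $\tree$ lies in the subtree of some ancestor. Going further up until all $n$ edge types have occurred, we still have a finite subtree. It follows that
\begin{equation}\label{eq:good}
\parbox{0.82\textwidth}{with $\Q$-probability tending to one as $b\to\infty$, a uniform node of a segment, and all the runs within distance $r$ of it, consist of good nodes of that segment.}
\end{equation}

\smallskip\noindent\emph{Step 3: concentration.}
Fix $\delta>0$. For large $b$, \eqref{eq:good} shows that the expected number under $\Q$ of nodes that are not good is at most $\delta M/2$. Changing one segment changes this number by at most $b$, and changes $Y(G^{(b)})$ by at most $2bC_\alpha$. The segments are independent under $\Q$. By the bounded differences inequality \citep{McD89}, outside an event of $\Q$-probability $\e^{-cM}$,
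\begin{equation}\label{eq:typical}
\text{at most $\delta M$ nodes are not good,}\qquad\bigl|Y(G^{(b)})-\E_{\Q}Y(G^{(b)})\bigr|\le\delta M .
\end{equation}
By Proposition~\ref{pr:transfer}, \eqref{eq:typical} holds with high probability for the code of $G$.

Assume \eqref{eq:typical}, and let $u$ be a good node coded by the $j$-th letter. Then $\Psi(u)-j$ is the number of proper descendants of $u$ minus the number of its proper ancestors in its tree $F_k$. The descendants lie in the segment of $u$. Ancestors in earlier segments are not good. Hence $|\Psi(u)-j|\le b+\delta M$, and, for large $K$, the time $t(u)$ is within $2\delta$ of the time of $u$ in $G^{(b)}$.

It follows that $TM-O(\delta M)$ profiles belong to both $G_T$ and $G^{(b)}$, with the same time interval in both. Each graph has at most $TM$ profiles. By Step 1, with high probability,
\begin{equation}\label{eq:compare}
\bigl|Y(G_T)-\E_{\Q}Y(G^{(b)})\bigr|=O(\delta M),
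\end{equation}
where the constant does not depend on $b$ or $\delta$.

\smallskip\noindent\emph{Step 4: the expectation under $\Q$.}
Condition on the slot sets of a segment, and restrict its runs to the good nodes. The labels are independent and uniform, and sources of different types are different nodes. Two good nodes have the same $j$-source for all $j\ne i$ exactly when they are in the same $i$-run. So every run lies on a uniformly distributed line of its type.

Given the line of one run, another run lies on a prescribed line with probability at most $1/K$. Likewise, two given distinct runs share a line with probability at most $1/K$. In both cases the event fixes a label on which we have not conditioned.

Explore the ball around a fixed $1$-line in breadth-first order. When a line is examined, reveal the segments not yet revealed that have a run on it. As long as boundedly many lines have been met, the unrevealed segments are independent, and each is conditioned on an event of probability $1-O(1/M)$. The probability that one of them has a run on the examined line, and also has another run on a line already met or two runs on one line, is $O(M\cdot M^{-1}K^{-1})=o(1)$.

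There are $M/b$ segments per unit of time, and each $i$-run falls on a given $i$-line with probability $1/M$. By the Poisson limit theorem, the segments found on an examined $i$-line converge to a Poisson process with intensity $dt\otimes\nu_i^{b}$ on $[0,T]$, independently of the earlier exploration. Here $\nu_i^b$ is $1/b$ times the expected counting measure of the pairs formed by the good part of a segment and one of its $i$-runs. So, as $K\to\infty$, the ball converges in law to the one built as in $\Gamma_T$, with $\nu_i^b$ in place of $\theta$ times the law of $\tree_i$.

Finally, count the runs by their top nodes. By \eqref{eq:good}, the neighborhood of radius $r$ of the distinguished run under $\nu^b_i$ converges in total variation, as $b\to\infty$, to $\theta$ times its law in $\tree_i$. Hence $\lim_b\lim_K\E_{\Q}Y(G^{(b)})/M$ is the probability that the root of $\Gamma_T$ has pattern $\alpha$. Together with \eqref{eq:compare}, this proves the theorem.
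\end{proof}

\section{Proofs of the main results}

We call $z=\e^{-\theta t}$ the \emph{level} of a profile of time $t$. The level of the first Poisson point of a line of $\Gamma$ is uniform on $(0,1)$. Profiles of time at most $T$ form a closed set. So an improvement path that starts at such a profile stays in $G_T$, or in $\Gamma_T$.

\begin{proof}[Proof of Theorem~\ref{th:number}]
The best profile of the root of $\Gamma$ is the bottom node of the run attached to the first Poisson point. Let its level be $z$. It is best on another of its lines exactly when the corresponding slot is empty and that line has no earlier Poisson point. These $n-1$ events are independent, and each has probability $\theta z$.

Each PNE is the best profile of exactly one $1$-line. Theorem~\ref{th:local} therefore gives
\begin{equation}\label{eq:NE-time}
\frac1M\bigl|\{\eta\in\NE_K:t(\eta)\le T\}\bigr|\toP\int_{\e^{-\theta T}}^1(\theta z)^{n-1}dz=\lambda\bigl(1-\e^{-n\theta T}\bigr).
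\end{equation}
The other PNE lie on $1$-lines that are empty in $G_T$. The fraction of such lines converges in probability to $\e^{-\theta T}$. Now let $T\to\infty$.
\end{proof}

The proof of Theorem~\ref{th:hierarchy} needs one computation in the limit game.

\begin{lemma}\label{le:finite}
Let $L$ be the root of $\Gamma$. For $s\ge0$, the probability that $D(L(1))$ contains infinitely many profiles of time greater than $s$ is at most $\theta\e^{-\theta s}$.
\end{lemma}

\begin{proof}
The event requires that $L$ has no Poisson point before $s$, which has probability $\e^{-\theta s}$. The relevant paths use only profiles of time greater than $s$, and these form a time-shifted copy of $\Gamma$. So it suffices to show that $D(L(1))$ is finite with probability at least $1/n$.

Call a profile $x$ \emph{finite} if $D(x)$ is finite. Consider a node of time $t$ whose slot $j$, and the Poisson process of whose $j$-line, have not been examined. Let $f(t)$ be the probability that all better profiles on that line are finite. Let $f_0(t)$ be the probability that all profiles put on a line by its Poisson points before $t$ are finite. Conditioning on the slot gives
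\[
f=\theta f_0+f^n/n .
\]
The run attached to a Poisson point has length $\ell\ge1$ with probability $\theta n^{1-\ell}$, and each of its nodes has $n-1$ other lines. Hence
\[
f_0(t)=\exp\Bigl(-\theta\int_0^t(1-f_1(u))\,du\Bigr),\qquad f_1=\sum_{\ell\ge1}\theta n^{1-\ell}f^{(n-1)\ell}=\frac{\theta f^{n-1}}{1-f^{n-1}/n}.
\]
The map $y\mapsto y-y^n/n$ is an increasing homeomorphism from $[0,1]$ to $[0,\theta]$, with positive derivative on $[0,1)$. So $f$ is continuous, $f(0)=1$, and $f$ is differentiable wherever $f<1$. At those points, differentiating $f-f^n/n=\theta f_0$ gives
\[
(1-f^{n-1})f'=-\theta\,(f-f^n/n)(1-f_1)=-\theta f\,(1-f^{n-1}).
\]
Thus $f'=-\theta f$ wherever $f<1$, and so $f(t)\ge\e^{-\theta t}$ for all $t$. The profile $L(1)$ is therefore finite with probability
\[
\int_0^\infty\theta\e^{-\theta t}f(t)^{n-1}dt\ge\frac1n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hierarchy}]
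Let $L$ be a uniform $1$-line, independent of $G$, and write $D=D(L(1))$. By symmetry $|D|$ has the law of $S_1$. Moreover, $\Prob(t(L(1))>T)\to\e^{-\theta T}$. Lemma~\ref{le:spread}(c) then shows that $\E|D|\sim M$ and that
\[
\kappa(T):=\limsup_{K\to\infty}\frac1M\E\bigl[|D|\,\mathbf 1_{\{t(L(1))>T\}}\bigr]\xrightarrow[T\to\infty]{}0 .
\]
Fix $\delta\in(0,1)$, a multiple $T$ of $\delta$, and an integer $b$. If $t(L(1))\le T$, let $s_L$ be the least $s\in\{0,\delta,\dots,T\}$ such that $D$ has at most $b$ profiles of time greater than $s$. Otherwise let $s_L=0$.

For $s$ in this grid, the event $\{s_L>s\}$ depends on a ball of bounded radius in $G_T$. By Lemma~\ref{le:finite}, we can choose $b$ so that its probability in $\Gamma_T$ is at most $\theta\e^{-\theta s}+\delta/T$ for all such $s$. Put $q(t)=\Prob(s_L\ge t\mid G)$. Then $q(t)=0$ for $t>T$, and, by Theorem~\ref{th:local}, with high probability,
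\begin{equation}\label{eq:q}
q(t)\le\theta\e^{-\theta(t-\delta)}+2\delta/T\qquad\text{for all }t\in(0,T].
\end{equation}

Let $U=\{x:t(x)\le s_L\}$, which is a sublevel set of $\Psi$. Integrating \eqref{eq:q} gives $\E|U|\le(1+O(\delta)+o(1))M$. Also, $\E|D\setminus U|\le(\kappa(T)+o(1))M$. Therefore
\[
\E|D\mathbin{\triangle}U|=\E|U|-\E|D|+2\E|D\setminus U|\le\bigl(O(\delta)+2\kappa(T)+o(1)\bigr)M .
\]
Letting $\delta\to0$ and $T\to\infty$ proves \eqref{eq:nested}.

For \eqref{eq:rho-Psi}, note that $\rho(x)=\Prob(x\in D\mid G)\le q(t(x))+\Prob(x\in D\setminus U\mid G)$. By \eqref{eq:q} and the same limits,
\[
\E\sum_x\bigl(\rho(x)-\theta\e^{-\theta t(x)}\bigr)^+=o(M).
\]
Both $\E\sum_x\rho(x)=\E|D|$ and $\sum_x\theta\e^{-\theta t(x)}$ equal $(1+o(1))M$. So the negative parts also have expected sum $o(M)$.
\end{proof}

For $\eta\in\NE_K$, set $\eps(\eta)=\lambda(1-\e^{-n\theta t(\eta)})$. By \eqref{eq:NE-time} and Theorem~\ref{th:number}, the measure $M^{-1}\sum_\eta\delta_{\eps(\eta)}$ converges in probability to Lebesgue measure on $[0,\lambda]$. By \eqref{eq:rho-Psi} and Markov's inequality, with high probability all but $o(M)$ equilibria satisfy $\rho(\eta)=\theta(1-\eps(\eta)/\lambda)^{1/n}+o(1)$. This function of $\eps(\eta)$ is continuous and strictly decreasing. Hence, with high probability,
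\begin{equation}\label{eq:rank}
\Lambda(\eta)/M=\eps(\eta)+o(1)\qquad\text{for all but $o(M)$ equilibria.}
\end{equation}

We must also check that the exceptional equilibria attract few profiles. Let $\beta_{\ell,T}(\eta)$ be the number of $1$-lines $L$ with $t(L(1))\le T$ from which the BRD reaches $\eta$ with $\tau\le\ell$. It depends on a ball of bounded radius around $\eta$ in $G_T$.

\begin{proof}[Proof of Theorem~\ref{th:BRD}]
Run the BRD in $\Gamma$ from the root line. Call a step $j\ge2$ \emph{idle} if it does not change the profile, and stop after $n-1$ consecutive idle steps. The stopping step is $\tau+n-1$.

The incidence graph is a tree. So, until we stop, each step examines a new line and a new slot of the current profile. Let $z_j$ be the level of the first Poisson point of the line examined at step $j$. The $z_j$ are independent and uniform. Before step $j\ge2$ the current level is $\max(z_1,\dots,z_{j-1})$, and there are three cases.
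\begin{itemize}
\item If $z_j$ exceeds this maximum, the BRD moves to the bottom of the run attached to that Poisson point.
\item If it does not and the slot is occupied, the BRD moves to the bottom of the current run, at the same level.
\item If it does not and the slot is empty, the step is idle.
\end{itemize}

The slots are empty independently with probability $\theta$. The events that $z_j$ is a record are independent and have probability $1/j$. So the indicators of the idle steps are distributed as $(I_j)$, and the stopping step as $\sigma$. The final level is $Z=\max(z_1,\dots,z_\sigma)$. The event $\{\sigma=j\}$ depends only on the slots and on the relative order of $z_1,\dots,z_j$, which are independent of their maximum. Hence
\begin{equation}\label{eq:Z}
\Prob(Z\le z)=\E z^\sigma .
\end{equation}

On the event that the first profile has time at most $T$ and $\tau\le\ell$, the trajectory depends on a ball of bounded radius. Apply Theorem~\ref{th:local} and let $\ell,T\to\infty$. This proves \eqref{eq:time}. By \eqref{eq:Z}, it also gives
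\begin{equation}\label{eq:selection-time}
\frac1M\sum_{\eps(\eta)\le\eps}\beta(\eta)\toP\Prob\bigl(Z\ge(1-\eps/\lambda)^{1/n}\bigr)=\Phi(\eps).
\end{equation}
It further shows that, for each $\delta>0$ and all large $\ell,T$, with high probability,
\begin{equation}\label{eq:trunc}
\sum_\eta\bigl(\beta(\eta)-\beta_{\ell,T}(\eta)\bigr)\le\delta M .
\end{equation}

A line counted by some $\beta_{\ell,T}(\eta)>b$ has more than $b$ vertices in a ball whose radius depends only on $\ell$. By Theorem~\ref{th:local}, for large $b$ there are at most $\delta M$ such lines with high probability. Together with \eqref{eq:trunc}, this gives, with high probability,
\begin{equation}\label{eq:UI}
\sum_\eta(\beta(\eta)-b)^+\le2\delta M .
\end{equation}
Since $\delta$ is arbitrary, the exceptional equilibria in \eqref{eq:rank} attract $o(M)$ lines in probability. Now \eqref{eq:selection} follows from \eqref{eq:selection-time} and the continuity of $\Phi$.
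\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:basins}]
Let $\eta$ be the best profile of the root of $\Gamma$. Define $\mu_\eps$ as the law of the number $\beta(\eta)$ of $1$-lines that it attracts, given that it is a PNE of level $(1-\eps/\lambda)^{1/n}$.

By Theorem~\ref{th:local}, the empirical measure of $(\eps(\eta),\beta_{\ell,T}(\eta))$, over the PNE of $G$ of time at most $T$ and normalized by $M$, converges to its counterpart in $\Gamma$. In $G$ we have $\sum_\eta\beta(\eta)=M$. Fatou's lemma and monotone convergence then show that $\beta$ is almost surely finite in $\Gamma$. So in $\Gamma$ we have $\beta_{\ell,T}=\beta$ for all large $\ell,T$, almost surely.

In $G$, by \eqref{eq:trunc}, at most $\delta M$ equilibria have $\beta\ne\beta_{\ell,T}$ with high probability. This proves the convergence with $\eps(\eta)$ in place of $\Lambda(\eta)/M$, and \eqref{eq:rank} allows the replacement. By \eqref{eq:UI} first moments converge as well. Then \eqref{eq:selection} shows that the mean of $\mu_\eps$ is a density for $\Phi$.
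\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:two}]
For $n=2$ we have $\theta=1/2$, $\lambda=1/4$, and
\[
\Prob(\sigma>\ell+1)=\prod_{j=2}^{\ell+1}\frac{j+1}{2j}=\frac{\ell+2}{2^{\ell+1}} .
\]
Hence $\Prob(\sigma=\ell+1)=\ell/2^{\ell+1}$ and $\E z^\sigma=z^2/(2-z)^2$. This gives $\Phi$. Since $dz/d\eps=-2/z$, it also gives $\varphi$. The rescaled rank is bounded, so its mean converges to
\[
\int_0^{1/4}(1-\Phi(\eps))\,d\eps=\frac12\int_0^1\frac{z^3}{(2-z)^2}\,dz=\frac{17}4-6\log2 .
\]

We turn to the generating function. In $\Gamma$, let each line point to the other line through its best profile. The BRD follows these pointers. Say that a line \emph{enters} $L$ through $u\in L$ if its sequence of pointers arrives at $L$ from the other line through $u$. Give weight $x_i$ to each $i$-line, and multiply weights over sets of lines.

Let $R_i(z)$ be the expected weight of the lines that enter an $i$-line through the run attached to a Poisson point of level $z$. For an $i$-line whose first run has level $z$, let $A_i(z)$ be the expected weight of the line itself and of the lines that enter it through later runs. The levels of the later runs form a Poisson process of intensity $dy/y$ on $(0,z)$. This gives the first equation in \eqref{eq:gf}.

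Now take a node $u$ in the $i$-run of $o$ in a copy of $\tree_i$ of level $z$, and put $i'=3-i$. The $i'$-line of $u$ has best profile $u$ with probability $z/2$: slot $i'$ must be empty, and there must be no earlier Poisson point. Suppose that this happens. If $u$ is not the top of its $i$-run, then its $i'$-run is $\{u\}$, and it contributes $A_{i'}(z)$. If $u$ is the top, then it is an $i'$-child. The part of its $i'$-run above it is then distributed as the run of $o$ in $\tree_{i'}$, so $u$ contributes $A_{i'}(z)R_{i'}(z)$. The $i$-run has length $\ell$ with probability $2^{-\ell}$. Hence
\[
R_i=\sum_{\ell\ge1}2^{-\ell}\Bigl(1-\frac z2+\frac z2A_{i'}\Bigr)^{\ell-1}\Bigl(1-\frac z2+\frac z2A_{i'}R_{i'}\Bigr),
\]
which is the second equation in \eqref{eq:gf}.

A PNE of level $z$ is a leaf, and the type of the edge to its parent is uniform. One of its runs is a singleton, and the other continues above it. Its generating function is thus $A_1A_2(R_1+R_2)/2$.

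For uniqueness, take two solutions. Let $d_A(z)$ and $d_R(z)$ be the largest absolute differences between their $A_i(z)$ and between their $R_i(z)$. The second equation gives $d_R\le d_R/2+zd_A$. The first then gives $d_A(z)\le2\int_0^zd_A(y)\,dy$. By Gr\"onwall's inequality, $d_A=d_R=0$.
\end{proof}

\section{List of symbols}

\begin{longtable}{p{.17\textwidth}p{.77\textwidth}}
$B_k$, $P_k$, $F_k$ & the $k$-th block, the restriction of $G$ to it, and its search tree\\
$D(y)$ & profiles reachable from $y$ by improvement paths\\
$D_k$, $S_k$ & union of the first $k$ blocks, and its size\\
$\games(U)$, $G$ & acyclic families of line orders on $U$, and a uniform element of $\games(V)$\\
$G_T$, $\Gamma_T$ & incidence graphs of $G$ and of the limit game $\Gamma$ up to time $T$\\
$L(k)$ & $k$-th best profile of the line $L$\\
$M,N,\theta,\lambda$ & defined in \eqref{eq:constants}\\
$\Q$ & law of the i.i.d.\ sequence of letters\\
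$\tree$, $\tree_i$ & infinite random trees of Section~\ref{suse:limit}\\
$W_K$ & number of pure Nash equilibria\\
$X_v$ & number of ways to reinsert $v$ without creating a cycle\\
$\beta(\eta)$ & size of the basin of $\eta$, divided by $K$\\
$\Lambda(\eta)$, $\rho(\eta)$ & rank and accessibility of $\eta$, see \eqref{eq:rho}\\
$\sigma$, $\Phi$, $\varphi$ & defined in \eqref{eq:sigma} and below it\\
$\tau$ & absorption time of the BRD\\
$\Psi$, $t$ & depth-first potential, and the time $\Psi/M$
\end{longtable}

\end{document}
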